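# Integrated Variance Reduction beyond Gaussian Posteriors: Sharp Rates of Uniform Convergence for Operation-Level Surrogate Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Closed-loop laboratories use a surrogate model to decide which experiment to run next. A surrogate model that composes uncertain operations generally has a non-Gaussian posterior. Ozaki, Kaizu, and Takahashi (2026) proved that its posterior mean is uniformly consistent when integrated variance reduction (IVR) chooses the experiments. Their theorem gives no rate. We determine the worst-case rate. We first prove finite-sample bounds for every square-integrable prior on continuous functions and every centered noise of bounded variance. These bounds yield uniform consistency without a Lipschitz condition. For $\alpha$-Hölder responses in dimension $d$, the expected squared uniform error after $t$ observations is at most of order

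$$t^{-\frac{2\alpha}{2\alpha+d}\cdot\frac{4\alpha+d}{4\alpha+3d}}.$$

We construct priors that attain this order. We also find the worst-case $L^q$ error up to constants for every $q\in[2,\infty]$. IVR attains the classical minimax rate exactly when $q<2+d/(2\alpha)$. Thus IVR is rate-optimal for the mean squared error, but its uniform error can be polynomially larger than that of random sampling.

## 1 Introduction

An autonomous laboratory can afford only a limited number of experiments. A guarantee for its selection rule should therefore state how many experiments a given accuracy requires.

Object-Flow Machine Learning (OFML) models a protocol as a composition of modules, with one module for each operation type (Ozaki et al., 2026). Theorem 5.5 of that work treats a correctly specified model with Lipschitz modules and Gaussian noise. It states that, under IVR, the maximum posterior variance and the maximum error of the posterior mean tend to zero almost surely. It does not bound either quantity at a finite time.

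The rates for IVR known to us assume a Gaussian posterior. In that case, pointwise variances control the uniform error up to a logarithm. A non-Gaussian posterior can have a small variance at every input and still be certain that the error is large at some unknown input. The uniform rate depends on how long IVR can overlook such an error.

This paper has three contributions.

1. We prove finite-sample bounds for IVR under arbitrary square-integrable priors (Theorem 5.1). They give both conclusions of Ozaki et al. without the Lipschitz condition and without Gaussian noise.
2. We derive rates for every Hölder smoothness and every $L^q$ norm with $2\le q\le\infty$ (Theorem 5.3).
3. We prove matching lower bounds (Theorem 5.5). One fixed prior attains the almost-sure exponent for both quantities in the theorem of Ozaki et al.

For example, consider Lipschitz responses of one variable. The worst-case squared error of IVR has order $t^{-2/3}$ in $L^2$, order $t^{-2/3}(\log t)^{2/5}$ in $L^{5/2}$, and order $t^{-10/21}$ in the uniform norm.

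## 2 Related Work

**Consistency of uncertainty reduction.** IVR is the variance criterion of Cohn et al. (1996). Bect et al. (2019) proved the consistency of stepwise uncertainty reduction for Gaussian processes (GPs) by a supermartingale argument. They left convergence rates for future work. Ozaki et al. (2026) extended consistency under IVR to non-Gaussian posteriors. We start from the supermartingale identity and the covariance bound in their Lemmas B.5 and B.6.

**Rates for Gaussian posteriors.** Hübotter et al. (2024) bounded the GP posterior variance under variance reduction, assuming submodularity. Qing et al. (2026) obtained rates for a weighted GP criterion restricted to points of large variance. Li (2026) analyzed weighted variance reduction for GP surrogates in Bayesian inference. Mussmann (2026) bounded the risk ratio of greedy design in Gaussian linear regression. Our bounds assume neither Gaussianity nor submodularity, and they do not restrict the candidate points.

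**Limits of myopic policies.** Golovin et al. (2010) and Chen et al. (2017) gave finite testing problems in which myopic policies prefer unproductive tests. Our lower bounds use this general idea of distraction. We quantify its exact cost for IVR under a smoothness constraint.

**Nonparametric estimation and greedy approximation.** Stone (1982) established the minimax regression rates on Hölder classes. Castro et al. (2005) showed that adaptive sampling does not improve the $L^2$ rate. Priors made of bumps with random signs are standard in such lower bounds (Tsybakov, 2009). A change of rate between dense and sparse alternatives is known for Besov classes (Donoho et al., 1996). Here a similar change occurs on Hölder classes, and the policy causes it. Our upper bounds use a reciprocal recursion from greedy approximation (DeVore and Temlyakov, 1996) and a pointwise choice of scale in the manner of Hedberg (1972).

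## 3 Problem Setting

Let $(\mathcal X,\operatorname{dist})$ be a compact metric space. In OFML, $\mathcal X$ is the disjoint union of the compact input sets of finitely many target protocols. The distance is then the Euclidean distance truncated at $1$ within a protocol, and it is $1$ between protocols.

Let $\nu$ be a Borel probability measure on $\mathcal X$ with full support. We write $\|\cdot\|_q$ for the $L^q(\nu)$ norm and $\|\cdot\|_\infty$ for the uniform norm.

The true response $f$ is a random function on $\mathcal X$. The $\sigma$-algebra $\mathcal F_0$ contains the source data and any random seeds. A policy chooses an $\mathcal F_t$-measurable input $x_{t+1}$ and observes $y_{t+1}$. We set $\mathcal F_{t+1}:=\sigma(\mathcal F_t,y_{t+1})$ and $\mathbb E_t:=\mathbb E[\,\cdot\mid\mathcal F_t]$.

**Assumption 3.1 (Correct Specification).** The response $f$ is a Borel random element of $C(\mathcal X)$ with $\mathbb E\|f\|_\infty^2<\infty$. The posterior $\Pi_t$ is a regular conditional distribution of $f$ given $\mathcal F_t$.

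**Assumption 3.2 (Observation Noise).** There are $\xi\ge0$ and a probability kernel $\mathsf K(\cdot\mid x,g)$ on $\mathbb R$ with mean $g(x)$ and variance at most $\xi^2$. Given $f$ and $\mathcal F_t$, the observation $y_{t+1}$ has distribution $\mathsf K(\cdot\mid x_{t+1},f)$.

The noise may be discrete, heteroscedastic, or absent.

Let $\mu_t$ and $k_t$ be the mean and covariance functions of $\Pi_t$, and let $s_t^2(x):=k_t(x,x)$. We study

$$e_t:=f-\mu_t,\qquad S_t:=\|s_t^2\|_\infty,\qquad V_t:=\int s_t^2\,d\nu=\mathbb E_t\|e_t\|_2^2 .$$

## 4 Integrated Variance Reduction

Fix the posterior $\Pi_t$ and a candidate $x$. Draw $g\sim\Pi_t$ and then $y^x\sim\mathsf K(\cdot\mid x,g)$. The IVR gain and its covariance lower bound are

$$\Delta_t(x):=\int\operatorname{Var}\bigl(\mathbb E[g(x')\mid y^x]\bigr)\,\nu(dx'),\qquad \underline\Delta_t(x):=\frac{\|k_t(x,\cdot)\|_2^2}{s_t^2(x)+\xi^2},$$

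with $0/0:=0$. By the law of total variance, $\Delta_t(x)$ is the expected decrease of $V_t$ after an observation at $x$. Ozaki et al. analyze both criteria and implement the second. Our results also cover both.

**Assumption 4.1 (Approximate IVR Maximization).** Let $G_t$ be $\Delta_t$ or $\underline\Delta_t$. There are a constant $\kappa\in(0,1]$ and $\mathcal F_t$-measurable tolerances $\eta_t\ge0$ such that, for every $t$,

$$G_t(x_{t+1})\ge\kappa\sup_{x\in\mathcal X}G_t(x)-\eta_t .$$

## 5 Theoretical Analysis

We first give bounds for an arbitrary prior. We then evaluate them on Hölder classes and show that the resulting rates cannot be improved.

### 5.1 Finite-Sample Bounds and Uniform Consistency

For $N\ge1$, let $\operatorname{Proj}(N)$ be the set of finite-rank projections $Pg=\sum_i\langle g,\phi_i\rangle\phi_i$ whose Borel functions $\phi_i$ are orthonormal in $L^2(\nu)$ and satisfy $\sup_x\sum_i\phi_i(x)^2\le N$. Averaging over a partition into cells of measure at least $1/N$ is an example. Define

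$$b(N):=\inf_{P\in\operatorname{Proj}(N)}\mathbb E\|e_0-Pe_0\|_\infty^2,\qquad \lambda:=\frac{\xi^2+\mathbb E\|e_0\|_\infty^2}{\kappa}.$$

The prior and the source data enter these quantities only through the zero-shot error $e_0$. Set

$$R_t:=\inf_{N\ge1}\Bigl\{b(N)+\frac{\lambda N}t\Bigr\}+\sum_{t/2\le m<t}\mathbb E\eta_m,$$

$$\delta_t:=\sqrt{\lambda R_t/t},\qquad U_t:=\inf_{N\ge1}\bigl\{b(N)+N^{3/2}\delta_t\bigr\}.$$

**Theorem 5.1 (Finite-Sample Bounds for IVR).** *Let Assumptions 3.1, 3.2, and 4.1 hold.*

*(i) For $t\ge4$, $n:=\lfloor t/4\rfloor$, and $z>0$,*

$$\mathbb E\|e_t\|_2^2\le\frac1n\sum_{m=t-n}^{t-1}\mathbb E S_m\le28R_t,$$

$$\mathbb E\sup_{m\ge t}\|e_m\|_\infty^2\le252\,U_t,\qquad \mathbb P\Bigl(\sup_{m\ge t}S_m>z\Bigr)\le\frac{28\,U_t}z .$$

*(ii) If $\eta_t\to0$ in probability, then $S_t\to0$ and $\|e_t\|_\infty^2\to0$ almost surely and in expectation.*

Part (ii) contains Theorem 5.5 of Ozaki et al. as a special case.

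**Proof outline.** Appendix B proves the theorem in three steps. First, the decrease of $V_t$ controls $H_t:=\sup_x\|k_t(x,\cdot)\|_2$ (Lemma B.1). Second, up to an approximation error, $N^{1/2}H_t$ controls the maximum variance and $N^{3/2}H_t$ controls the squared uniform error (Lemma B.2). Third, these inequalities form a recursion that bounds the time average of $\mathbb EH_t$ (Lemma B.3).

### 5.2 Rates on Hölder Classes

For $\alpha>0$, let $\ell:=\lceil\alpha\rceil-1$. The norm $\|g\|_{C^\alpha}$ is the maximum of the uniform norms of the derivatives of order at most $\ell$ and the $(\alpha-\ell)$-Hölder constants of the derivatives of order $\ell$.

**Assumption 5.2 (Smoothness).** There are $\alpha,d>0$ and a random variable $\Lambda$ with $\mathbb E\Lambda^2<\infty$ such that one of the following holds.

- (a) We have $\alpha\le1$ and $|f(x)-f(x')|\le\Lambda\operatorname{dist}(x,x')^\alpha$. For some $c_\nu>0$, every open ball of radius $r\le1$ has measure at least $c_\nu r^d$.
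- (b) The space $\mathcal X$ is a finite disjoint union of unit cubes of dimension at most $d$. On each cube, $\|f\|_{C^\alpha}\le\Lambda$ and $\nu$ has a density bounded above and away from zero.

The regularity assumption of Ozaki et al. implies the condition on $f$ in (a) with $\alpha=1$ (their Appendix C). The only added condition concerns the weight $\nu$, which the experimenter chooses. Every compact subset of $\mathbb R^d$ carries such a weight. One example is the image of the uniform distribution on its unit neighborhood under a Borel nearest-point map.

Define

$$\beta:=\frac{2\alpha}{2\alpha+d},\qquad \vartheta:=\frac{4\alpha+d}{4\alpha+3d},\qquad q_*:=2+\frac d{2\alpha},$$

$$r_q(t):=\begin{cases}t^{-\beta},&2\le q<q_*,\\ t^{-\beta}(\log t)^{1/q_*},&q=q_*,\\ t^{-\beta\vartheta\left(1+\frac d{\alpha q}\right)},&q_*<q\le\infty.\end{cases}$$

The exponents agree at $q_*$, because $\vartheta(1+d/(\alpha q_*))=1$.

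**Theorem 5.3 (Rates of IVR).** *Let Assumptions 3.1, 3.2, 4.1, and 5.2 hold, and let $\mathbb E\eta_t=O(t^{-1-\beta})$. For every $q\in[2,\infty]$, there is $C$ such that, for all $t\ge4$ and $n=\lfloor t/4\rfloor$,*

$$\mathbb E\sup_{m\ge t}\|e_m\|_q^2\le C\,r_q(t),\qquad \frac1n\sum_{m=t-n}^{t-1}\mathbb ES_m\le Ct^{-\beta}.$$

*The constant depends on the prior only through upper bounds on $\mathbb E\Lambda^2$ and $\mathbb E\|f\|_\infty^2$. Moreover, for every $\epsilon>0$, almost surely,*

$$\|s_t^2\|_\infty+\|\mu_t-f\|_\infty^2=O\bigl(t^{-\beta\vartheta}(\log t)^{1+\epsilon}\bigr).$$

**Corollary 5.4 (GP Modules).** *Consider a correctly specified OFML model with $\mathcal X$ and $\nu$ as in Assumption 5.2(b). Suppose that each output coordinate of each module has a centered GP prior with a squared exponential kernel. Under Assumptions 3.2 and 4.1 with $\eta_t=0$, we have $\mathbb E\|e_t\|_\infty^2=O(t^{-1+\epsilon})$ for every $\epsilon>0$.*

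Ozaki et al. use these module priors in their experiments. The corollary allows any depth and any sharing of modules.

### 5.3 Matching Lower Bounds

In this subsection, $\mathcal X=[0,1]^d$, $\nu$ is Lebesgue measure, and the noise is $\mathcal N(0,\xi^2)$ with $\xi>0$. There are no source data, so $\mathcal F_0$ is independent of $f$. Let $\mathcal H^\alpha$ be the unit ball of $C^\alpha$. Fix $\kappa\in(0,1]$. An *IVR policy* is a policy satisfying Assumption 4.1 with $\eta_t=0$. Exact maximization of either criterion is included, with any tie-breaking rule.

**Theorem 5.5 (Sharpness).** *Let $\alpha>0$.*

*(i) For every $q\in[2,\infty]$, there is $c>0$ with the following property. For every sufficiently large $T$, there is a prior on $\mathcal H^\alpha$ under which every IVR policy satisfies*

$$\mathbb E\|e_T\|_q^2\ge c\,r_q(T).$$

*For $q<q_*$, this bound holds for every policy.*

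*(ii) There is one prior on $\mathcal H^\alpha$ under which every IVR policy satisfies, almost surely,*

$$\lim_{t\to\infty}\frac{\log\|\mu_t-f\|_\infty^2}{\log t}=\limsup_{t\to\infty}\frac{\log\|s_t^2\|_\infty}{\log t}=-\beta\vartheta .$$

For $\alpha=1$, these priors satisfy all hypotheses of the theorem of Ozaki et al. Hence no better exponent is available for either of its conclusions. Under the prior in (ii), the maximum variance has expected time average $O(t^{-\beta})$, but it has infinitely many excursions of size $t^{-\beta\vartheta+o(1)}$.

**Proof outline.** The prior for $q=\infty$ has two independent parts. The first part consists of many bumps of width $h\asymp T^{-1/(2\alpha+d)}$ with unknown signs. It offers a gain of order $h^{4\alpha+d}$ until time $T$ (Lemma D.1). The second part is one bump of width $r$ and height of order $r^\alpha$ at an unknown location. It offers a gain of order at most $r^{4\alpha+3d}$ (Lemma D.2). IVR therefore ignores the second part when $r$ is a small multiple of $h^\vartheta$. At $q=q_*$, randomizing the width of the hidden bumps produces the logarithm.

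**Proposition 5.6 (Other Acquisition Functions).** *In the setting of this subsection, the following hold.*

*(i) Suppose that $x_2,x_4,\ldots$ are independent uniform points, independent of $f$. Then every prior on $\mathcal H^\alpha$ satisfies $\mathbb E\|e_t\|_\infty^2\le C(\log t/t)^\beta$ for $t\ge4$.*

*(ii) Suppose that $x_{t+1}$ maximizes $s_t^2$ (MaxVar). For every sufficiently large $T$, some prior on $\mathcal H^\alpha$ satisfies $\mathbb E\|e_T\|_\infty^2\ge cT^{-\beta^2}$.*

We have $\beta<\vartheta<1$. Thus, in worst-case uniform error, IVR is polynomially faster than MaxVar and polynomially slower than random sampling. Alternating IVR with random points restores the rate of Stone (1982).

**Remark 5.7.** The polynomial loss requires a non-Gaussian posterior. If every $\Pi_t$ in Theorem 5.3 is Gaussian, then $\mathbb E\|e_t\|_\infty^2=O(t^{-\beta}\log t)$ (Appendix E).

## 6 Conclusion

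We gave finite-sample bounds for IVR under arbitrary square-integrable priors and determined its worst-case rates on Hölder classes. IVR is rate-optimal in $L^q$ for $q<2+d/(2\alpha)$. Above this threshold, it loses a polynomial factor because it postpones the search for localized errors.

The results assume a correctly specified model and an exact posterior. The lower bounds assume Gaussian noise of positive variance, and we do not claim sharpness for noiseless observations. Rates for particle approximations of the posterior remain open.

## Overview of the Appendix

Appendix A collects elementary inequalities. Appendices B, C, and D prove Theorems 5.1, 5.3, and 5.5. Appendix E proves the remaining statements.

## A Notation and Setup

We compute conditional expectations of functions of $f$ as integrals against $\Pi_t$. Almost surely, $\int\|g\|_\infty^2\,\Pi_t(dg)<\infty$ for all $t$. Dominated convergence then makes $\mu_t$ and $k_t$ continuous. Hence $S_t$ and $H_t=\sup_x\|k_t(x,\cdot)\|_2$ are measurable. We write

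$$u_t:=\mathbb EH_t,\qquad v_t:=\mathbb EV_t .$$

The positive constants $c$ and $C$ may change between lines. They do not depend on time or on a dyadic level.

Let $\|\cdot\|_{\mathrm{HS}}$ be the Hilbert–Schmidt norm. For $P\in\operatorname{Proj}(N)$, Cauchy–Schwarz and integration of $\sum_i\phi_i^2$ give

$$\|Pg\|_\infty\le\sqrt N\|Pg\|_2\le\sqrt N\|g\|_2,\qquad \|P\|_{\mathrm{HS}}^2=\operatorname{rank}P\le N.\tag{S1}$$

For a finite-rank operator $A$ with kernel $A(x,x')$, Cauchy–Schwarz in $L^2(\nu\otimes\nu)$ gives

$$\mathbb E_t\langle e_t,Ae_t\rangle=\iint A(x,x')k_t(x,x')\,\nu(dx)\nu(dx')\le\|A\|_{\mathrm{HS}}H_t.\tag{S2}$$

The inequality $2z_iz_j\le z_i^2+z_j^2$ gives

$$\sum_{i,j}z_iz_j2^{-d|i-j|/2}\le C\sum_jz_j^2.\tag{S3}$$

**Lemma A.1.** *Let $\hat f$ be an $\mathcal F_t$-measurable predictor and $Z:=\|f-\hat f\|_q$. Then $\mathbb E\sup_{m\ge t}\|e_m\|_q^2\le9\,\mathbb EZ^2$. If $q=\infty$, then also $S_m\le\mathbb E_mZ^2$ for $m\ge t$, and $\mathbb P(\sup_{m\ge t}S_m>z)\le\mathbb EZ^2/z$.*

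*Proof.* For $m\ge t$, we have $e_m=(f-\hat f)-\mathbb E_m(f-\hat f)$. Hence $\|e_m\|_q\le Z+\mathbb E_mZ$. Doob's $L^2$ inequality gives the first claim. Next, $s_m^2(x)\le\mathbb E_m(f(x)-\hat f(x))^2\le\mathbb E_mZ^2$ for $q=\infty$. Doob's maximal inequality for the martingale $\mathbb E_mZ^2$ gives the last claim. ∎

**Lemma A.2.** *For each $r>0$, the space $\mathcal X$ has a finite Borel partition whose cells have diameter at most $2r$ and contain an open ball of radius $r/2$. Moreover, $b(N)\to0$ as $N\to\infty$.*

*Proof.* Take a maximal set of centers with pairwise distances at least $r$. Assign each point to its nearest center, and break ties by a fixed order. This gives the partition.

Each cell has positive measure. Thus the cell-averaging projection $P$ lies in $\operatorname{Proj}(N)$ for all large $N$. Also,

$$\|e_0-Pe_0\|_\infty\le\sup_{\operatorname{dist}(x,x')\le2r}|e_0(x)-e_0(x')|.$$

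The right side is at most $2\|e_0\|_\infty$ and tends to zero with $r$. Dominated convergence proves the second claim. ∎

## B Proof of Theorem 5.1

We assume $\lambda>0$, since otherwise $e_t=0$ for all $t$.

**Lemma B.1.** *We have $0\le\underline\Delta_t\le\Delta_t\le V_t$. The sequence $v_t$ is nonincreasing, and*

$$u_t^2\le\lambda\,(v_t-v_{t+1}+\mathbb E\eta_t).$$

*Proof.* For the pair $(g,y^x)$ of Section 4, Assumption 3.2 gives

$$k_t(x,x')=\operatorname{Cov}\bigl(y^x,\mathbb E[g(x')\mid y^x]\bigr),\qquad \operatorname{Var}(y^x)\le s_t^2(x)+\xi^2 .$$

Cauchy–Schwarz and integration over $x'$ give $\underline\Delta_t\le\Delta_t$. The law of total variance gives $\Delta_t\le V_t$.

Given $\mathcal F_t$, the pair $(f,y_{t+1})$ has the law of $(g,y^{x_{t+1}})$. Therefore $\Delta_t(x_{t+1})=V_t-\mathbb E_tV_{t+1}$, and $v_t$ is nonincreasing. For either choice of $G_t$, Assumption 4.1 yields

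$$V_t-\mathbb E_tV_{t+1}+\eta_t\ge\kappa\sup_x\underline\Delta_t(x).$$

Hence

$$\kappa H_t^2\le(S_t+\xi^2)(V_t-\mathbb E_tV_{t+1}+\eta_t).$$

Take square roots and expectations, and apply Cauchy–Schwarz. Lemma A.1 gives $\mathbb ES_t\le\mathbb E\|e_0\|_\infty^2$, which completes the proof. ∎

**Lemma B.2.** *For all $t\ge0$ and $N\ge1$,*

$$v_t\le\mathbb ES_t\le b(N)+2N^{1/2}u_t,\qquad \mathbb E\|e_t\|_\infty^2\le8b(N)+2N^{3/2}u_t .$$

*Proof.* Fix $P\in\operatorname{Proj}(N)$ and set $\rho:=e_0-Pe_0$. Since $e_t=e_0-\mathbb E_te_0$,

$$e_t=Pe_t+\rho-\mathbb E_t\rho.\tag{S4}$$

Evaluate (S4) at $x$, multiply by $e_t(x)$, and apply $\mathbb E_t$. Because $\mathbb E_te_t(x)=0$, (S1) gives

$$s_t^2(x)=\bigl(Pk_t(x,\cdot)\bigr)(x)+\mathbb E_t[e_t(x)\rho(x)]\le\sqrt NH_t+\tfrac12s_t^2(x)+\tfrac12\mathbb E_t\|\rho\|_\infty^2 .$$

Thus $V_t\le S_t\le2\sqrt NH_t+\mathbb E_t\|\rho\|_\infty^2$.

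By (S1) and (S2),

$$\mathbb E_t\|Pe_t\|_\infty^2\le N\,\mathbb E_t\langle e_t,Pe_t\rangle\le N^{3/2}H_t.$$

Also, $\mathbb E\|\rho-\mathbb E_t\rho\|_\infty^2\le4\,\mathbb E\|\rho\|_\infty^2$. Hence (S4) gives $\mathbb E\|e_t\|_\infty^2\le2N^{3/2}u_t+8\,\mathbb E\|\rho\|_\infty^2$. Taking expectations and the infimum over $P$ proves both claims. ∎

**Lemma B.3.** *For $t\ge4$ and $n=\lfloor t/4\rfloor$, we have $n^{-1}\sum_{m=t-n}^{t-1}u_m\le14\,\delta_t$.*

*Proof.* We may assume $R_t<\infty$. Note that $t-2n\ge t/2$ and $t\le7n$. Fix $N$. For $t-2n\le m\le t$, define

$$w_m:=v_m-b(N)-\sum_{i=t-2n}^{m-1}\mathbb E\eta_i .$$

Lemmas B.1 and B.2 give $w_m-w_{m+1}\ge u_m^2/\lambda$ and $w_m\le2\sqrt Nu_m$.

Suppose that $w_{t-n}>0$. Then all earlier $w_m$ are positive. For $t-2n\le m<t-n$,

$$\frac1{w_{m+1}}-\frac1{w_m}\ge\frac{w_m-w_{m+1}}{w_m^2}\ge\frac1{4\lambda N}.$$

Summation gives $w_{t-n}\le4\lambda N/n\le28\lambda N/t$. This bound also holds if $w_{t-n}\le0$.

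Summing Lemma B.1 over the last $n$ steps now gives

$$\sum_{m=t-n}^{t-1}u_m^2\le\lambda\Bigl(w_{t-n}+b(N)+\sum_{m=t-2n}^{t-1}\mathbb E\eta_m\Bigr).$$

Since $N$ is arbitrary, the left side is at most $28\lambda R_t$. By Cauchy–Schwarz, the average of $u_m$ is at most $(28\lambda R_t/n)^{1/2}\le14\delta_t$. ∎

*Proof of Theorem 5.1.* For $m\le t$, we have $\mathbb E\|e_t\|_2^2=v_t\le v_m\le\mathbb ES_m$. Lemmas B.2 and B.3 give

$$\frac1n\sum_{m=t-n}^{t-1}\mathbb ES_m\le b(N)+28\sqrt N\delta_t\le b(N)+\frac{14\lambda N}t+14R_t .$$

The infimum over $N$ is at most $28R_t$.

By Lemma B.3, some deterministic $m<t$ satisfies $u_m\le14\delta_t$. Lemma B.2 gives $\mathbb E\|e_m\|_\infty^2\le28U_t$. Lemma A.1 with $\hat f=\mu_m$ completes part (i).

For part (ii), note that $0\le G_t\le V_t$. Assumption 4.1 therefore remains valid with $\eta_t$ replaced by $\min\{\eta_t,V_t\}$. These new tolerances are uniformly integrable, because $V_t\le\mathbb E_t\|e_0\|_\infty^2$. Their expectations thus tend to zero.

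The sequence $v_t$ converges, so Lemma B.1 gives $u_t\to0$. Lemmas B.2 and A.2 then give $\mathbb E\|e_t\|_\infty^2\to0$ and $\mathbb ES_t\to0$. By Lemma A.1, $\sup_{m\ge t}\|e_m\|_\infty$ and $\sup_{m\ge t}S_m$ tend to zero in probability. Both are nonincreasing in $t$, so they tend to zero almost surely. ∎

## C Proof of Theorem 5.3

**Lemma C.1.** *Under Assumption 5.2, there are projections $P_j\in\operatorname{Proj}(C2^{jd})$ and random variables $\Lambda_m$ with $\mathbb E\Lambda_m^2\le C$ such that*

$$\|e_m-P_je_m\|_\infty\le\Lambda_m2^{-j\alpha}\qquad\text{for all }j,m\ge0.$$

*Proof.* In case (a), let $P_j$ average over the cells of Lemma A.2 with $r=2^{-j}$. Each cell has measure at least $c2^{-jd}$. Hence $P_j\in\operatorname{Proj}(C2^{jd})$ and $\|f-P_jf\|_\infty\le C\Lambda2^{-j\alpha}$.

In case (b), partition $\mathcal X$ into dyadic cubes $Q$ of side $2^{-j}$. Let $P_j$ project onto the functions that are polynomials of degree at most $\ell$ on each $Q$. Equivalence of norms, scaling, and the density bounds give

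$$\sup_Qw^2\le\frac C{\nu(Q)}\int_Qw^2\,d\nu$$

for each such polynomial $w$. For an orthonormal basis, $\sum_i\phi_i(x)^2$ is the supremum of $w(x)^2$ over the unit vectors $w$ of its span. Hence $P_j\in\operatorname{Proj}(C2^{jd})$. The same display gives $\|P_jg\|_\infty\le C\|g\|_\infty$. Comparison with a Taylor polynomial on each cube gives $\|f-P_jf\|_\infty\le C\Lambda2^{-j\alpha}$.

In both cases, $e_m-P_je_m=(f-P_jf)-\mathbb E_m(f-P_jf)$. We can therefore take $\Lambda_m:=C(\Lambda+\mathbb E_m\Lambda)$. ∎

*Proof of Theorem 5.3.* Set $J:=\lceil(\log_2t)/(2\alpha+d)\rceil$ and $I:=\lceil\vartheta J\rceil\le J$. Lemma C.1 gives $b(C2^{jd})\le C2^{-2j\alpha}$. The choice $j=J$ gives $R_t\le Ct^{-\beta}$. Since $\alpha q_*=2\alpha+d/2$, it follows that

$$\delta_t\le C2^{-J\alpha q_*}\le C2^{-I(\alpha q_*+d)}.\tag{S5}$$

The choice $j=I$ now gives $U_t\le C2^{-2I\alpha}\le Ct^{-\beta\vartheta}$. Theorem 5.1 proves the bound on the averaged variance and the case $q=\infty$. It also gives

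$$\mathbb P\Bigl(\sup_{m\ge2^k}\bigl(S_m+\|e_m\|_\infty^2\bigr)>2^{-k\beta\vartheta}k^{1+\epsilon}\Bigr)\le Ck^{-1-\epsilon}.$$

The Borel–Cantelli lemma proves the almost-sure rate.

It remains to treat $2\le q<\infty$. By Lemma B.3, choose $m<t$ with $u_m\le14\delta_t$. Write $e:=e_m$ and $L:=\Lambda_m$.

Fix $x$ with $|e(x)|>2L2^{-J\alpha}$. Let $j$ be the least integer in $[I,J]$ with $|e(x)|>2L2^{-j\alpha}$. Lemma C.1 gives $|e(x)|\le2|P_je(x)|$. If $j>I$, minimality also gives $|e(x)|\le2^{1+\alpha}L2^{-j\alpha}$. Consequently, at every point of $\mathcal X$,

$$|e|^q\le C\Bigl[(L2^{-J\alpha})^q+|P_Ie|^q+L^{q-2}\sum_{I<j\le J}2^{-j\alpha(q-2)}(P_je)^2\Bigr].$$

Set $A:=\sum_{I<j\le J}2^{-j\alpha(q-2)}P_j$. Integrate, raise to the power $2/q$, and take expectations. Hölder's inequality bounds $\mathbb E[L^{2-4/q}\langle e,Ae\rangle^{2/q}]$ by $(\mathbb EL^2)^{1-2/q}(\mathbb E\langle e,Ae\rangle)^{2/q}$. With (S2), we obtain

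$$\mathbb E\|e\|_q^2\le C\Bigl[2^{-2J\alpha}+\mathbb E\|P_Ie\|_q^2+\bigl(\delta_t\|A\|_{\mathrm{HS}}\bigr)^{2/q}\Bigr].\tag{S6}$$

By (S1), $\|P_Ie\|_q^2\le C2^{Id(1-2/q)}\|P_Ie\|_2^2$. Thus (S2) and (S5) give

$$\mathbb E\|P_Ie\|_q^2\le C2^{Id(3/2-2/q)}\delta_t\le C2^{-2I(\alpha+d/q)}.$$

We have $\vartheta(\alpha+d/q)\ge\alpha$ exactly when $q\le q_*$. Hence the first two terms of (S6) are at most $Cr_q(t)$.

Finally, $0\le\operatorname{tr}(P_iP_j)\le\min\{\operatorname{rank}P_i,\operatorname{rank}P_j\}\le C2^{d\min(i,j)}$. By (S3),

$$\|A\|_{\mathrm{HS}}^2\le C\sum_{I<j\le J}2^{2j\alpha(q_*-q)}.$$

Together with (S5), this gives

$$\bigl(\delta_t\|A\|_{\mathrm{HS}}\bigr)^{2/q}\le C\begin{cases}2^{-2J\alpha},&q<q_*,\\2^{-2J\alpha}J^{1/q_*},&q=q_*,\\2^{-2I(\alpha+d/q)},&q>q_*.\end{cases}$$

Each case is at most $Cr_q(t)$. Lemma A.1 extends the bound from time $m$ to the supremum over all later times. ∎

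## D Proof of Theorem 5.5

### D.1 Construction of the Priors

Fix $\psi\in C_c^\infty((0,1)^d)$ with $\psi\ge0$ and $\max\psi=1$. For an open dyadic cube $Q=z+2^{-j}(0,1)^d$ of level $j$, define

$$\psi_Q(x):=a_j\,\psi\bigl(2^j(x-z)\bigr),\qquad a_j:=a_02^{-j\alpha}.$$

Consider a sum $\sum_Q\sigma_Q\psi_Q$ over pairwise disjoint cubes, with $|\sigma_Q|\le1$. The derivatives of order at most $\ell$ of its level-$j$ part are $O(a_02^{-j(\alpha-\ell)})$. The sum therefore converges uniformly with these derivatives. The derivatives of order $\ell$ of each $\psi_Q$ have $(\alpha-\ell)$-Hölder constant $O(a_0)$ on $\mathbb R^d$, and two points meet at most two cubes. Hence we can fix $a_0\in(0,\xi]$ so that every such sum lies in $\mathcal H^\alpha$.

Our priors are sums of independent blocks on disjoint regions. There are two kinds of block.

- A *decoy block* is $\sum_Q\sigma_Q\psi_Q$ over $M$ cubes of one level $j$, with independent uniform signs.
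- A *hidden block* lies in an open box $W$ and uses a finite set $\mathcal I$ of levels. Let $M_i$ be the number of level-$i$ cubes in $W$, and fix integers $1\le n_i\le M_i$. Choose $i\in\mathcal I$ uniformly. Choose $n_i$ of the $M_i$ cubes uniformly, and give them independent uniform signs. Set $\sigma_Q=0$ for all other cubes. The block is $g=\sum_Q\sigma_Q\psi_Q$. A given level-$i$ cube is chosen with probability $\pi_i:=n_i/(|\mathcal I|M_i)$.

Each likelihood factor involves at most one decoy sign or one hidden block. These components therefore remain independent under the posterior, for every policy.

Each prior defines an OFML model with one protocol and one node. For $\alpha=1$, its module is bounded and Lipschitz with a deterministic constant. Bayes' formula and dominated convergence show that $\Delta_t(x)$ is continuous in $x$ and jointly measurable. Thus the hypotheses of Ozaki et al. hold under exact maximization.

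**Lemma D.1.** *Suppose that the prior contains a decoy block with $M$ cubes of level $j$. For every policy, the following hold for all $t\le T$ on an event of probability at least $1-4Ta_j^2/(\xi^2M)$:*

$$S_t\ge a_j^2/2,\qquad V_t\ge cM2^{-j(2\alpha+d)},\qquad \sup_x\underline\Delta_t(x)\ge c_12^{-j(4\alpha+d)}.$$

*Proof.* Bayes' formula gives

$$\bar\sigma_{Q,t}:=\mathbb E_t\sigma_Q=\tanh\Bigl(\xi^{-2}\sum_{m\le t}\psi_Q(x_m)y_m\Bigr).$$

Each $\bar\sigma_{Q,t}$ is a martingale, and one observation changes at most one of them. The function $\tanh$ is $1$-Lipschitz, and $\mathbb E_ty_{t+1}^2\le2\xi^2$. Hence $Z_t:=\sum_Q\bar\sigma_{Q,t}^2$ is a submartingale with $Z_0=0$ and

$$\mathbb E_tZ_{t+1}-Z_t=\sum_Q\mathbb E_t(\bar\sigma_{Q,t+1}-\bar\sigma_{Q,t})^2\le2a_j^2/\xi^2 .$$

By Doob's inequality, $\max_{t\le T}Z_t\le M/2$ with the stated probability.

On this event, $V_t\ge(M/2)\,a_j^22^{-jd}\|\psi\|_2^2$. Moreover, for each $t\le T$, some cube has $1-\bar\sigma_{Q,t}^2\ge1/2$. At a maximizer $x$ of $\psi_Q$,

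$$k_t(x,\cdot)=(1-\bar\sigma_{Q,t}^2)\,a_j\psi_Q,\qquad a_j^2/2\le s_t^2(x)\le\xi^2.$$

Therefore $\underline\Delta_t(x)\ge a_j^42^{-jd}\|\psi\|_2^2/(8\xi^2)$. ∎

**Lemma D.2.** *Suppose that none of $x_1,\ldots,x_t$ lies in the region $W$ of a hidden block. Then $\mu_t=0$ on $W$, and*

$$\sup_{x\in W}\Delta_t(x)\le C_1\sum_{i\in\mathcal I}\pi_i^22^{-i(4\alpha+d)}.$$

*Proof.* The block $g$ still has its prior distribution, which is symmetric. Hence $\mu_t=0$ on $W$.

Fix $x\in W$, and let $y$ be an observation at $x$. By independence of the blocks, $\Delta_t(x)=\mathbb E\|\mathbb E[g\mid y]\|_2^2$. Let $\varphi$ be the density of $\mathcal N(0,\xi^2)$. Since $g(x)$ is symmetric and $|g(x)|\le\xi$, the density of $y$ satisfies

$$p(y)=\varphi(y)\,\mathbb E_g\bigl[e^{-g(x)^2/(2\xi^2)}\cosh(yg(x)/\xi^2)\bigr]\ge e^{-1/2}\varphi(y).$$

If $x\notin Q$, reversing $\sigma_Q$ preserves both the prior and $g(x)$. In this case, $\mathbb E[\sigma_Q\mid y]=0$.

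At each level $i$, at most one cube $Q_i$ contains $x$. Put $z:=\psi_{Q_i}(x)$. On the event $\sigma_{Q_i}=\pm1$, we have $g(x)=\pm z$. Thus

$$\gamma_i(y):=\mathbb E[\sigma_{Q_i}\mid y]=\frac{\pi_i\,\varphi(y)\,e^{-z^2/(2\xi^2)}\sinh(zy/\xi^2)}{p(y)}.$$

We have $\int\varphi(y)\sinh^2(zy/\xi^2)\,dy=(e^{2z^2/\xi^2}-1)/2$ and $0\le z\le a_i\le\xi$. Hence

$$\mathbb E\gamma_i^2\le e^{1/2}\pi_i^2\sinh(z^2/\xi^2)\le2\pi_i^2a_i^2/\xi^2 .$$

Finally, $0\le\langle\psi_{Q_i},\psi_{Q_{i'}}\rangle\le a_ia_{i'}2^{-d\max(i,i')}$. By (S3),

$$\Delta_t(x)=\mathbb E\Bigl\|\sum_i\gamma_i\psi_{Q_i}\Bigr\|_2^2\le C\sum_ia_i^22^{-id}\,\mathbb E\gamma_i^2 .$$

Substituting the bound on $\mathbb E\gamma_i^2$ proves the claim. ∎

**Lemma D.3.** *Suppose that a hidden block $g$ on $W$ and a decoy block of level $j$ satisfy*

$$C_1\sum_{i\in\mathcal I}\pi_i^22^{-i(4\alpha+d)}<\kappa c_12^{-j(4\alpha+d)}.\tag{S7}$$

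*On the event of Lemma D.1, an IVR policy selects no point of $W$ up to time $T$. In particular, $\|e_t\|_q\ge\|g\|_q$ for $t\le T$.*

*Proof.* Suppose that $x_{t+1}$ is the first point in $W$ and that $t<T$. Lemmas D.1 and D.2 give

$$G_t(x_{t+1})\le\Delta_t(x_{t+1})<\kappa\sup_x\underline\Delta_t(x)\le\kappa\sup_xG_t(x).$$

This contradicts Assumption 4.1. Lemma D.2 then gives $e_t=g$ on $W$ for $t\le T$. ∎

### D.2 Fixed Horizon

*Proof of Theorem 5.5(i).* Split $[0,1]^d$ into two halves along the first coordinate. Fill one half with a decoy block of level $j$, so that $M=2^{jd-1}$. Take the least $j\ge1$ with $4Ta_j^2/(\xi^2M)\le1/2$. Then $2^j\asymp T^{1/(2\alpha+d)}$, and the event of Lemma D.1 has probability at least $1/2$. Let $W$ be the interior of the other half, so that $M_i=2^{id-1}$.

*Case $q<q_*$.* No hidden block is needed. Lemma D.1 gives $\mathbb E\|e_T\|_q^2\ge\mathbb EV_T\ge cT^{-\beta}$ for every policy.

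*Case $q>q_*$.* Use one level $i=\lceil\vartheta j\rceil+i_0$ with $n_i=1$. The left side of (S7) equals

$$4C_12^{-i(4\alpha+3d)}\le4C_12^{-i_0(4\alpha+3d)}\,2^{-j(4\alpha+d)}.$$

Thus (S7) holds for a large constant $i_0$. Every value of $g$ satisfies $\|g\|_q^2\ge c2^{-2i(\alpha+d/q)}\ge c\,r_q(T)$. Lemma D.3 proves the claim.

*Case $q=q_*$.* Let $\mathcal I$ consist of the integers in $[\vartheta j,(1+\vartheta)j/2]$. Then $|\mathcal I|\asymp\log T$. For a constant $\epsilon>0$, put

$$\tilde n_i:=\epsilon\,|\mathcal I|^{1/2}M_i\,2^{(i-j)\alpha q_*},\qquad n_i:=\lceil\tilde n_i\rceil .$$

The inequality $i\ge\vartheta j$ gives $\tilde n_i\ge\epsilon|\mathcal I|^{1/2}/2$. The inequality $i\le(1+\vartheta)j/2$ gives $\max_i\tilde n_i/M_i\to0$. Hence, for large $T$, we have $1\le n_i\le M_i$ and $n_i\le2\tilde n_i$.

It follows that $\pi_i\le2\epsilon|\mathcal I|^{-1/2}2^{(i-j)\alpha q_*}$. Since $2\alpha q_*=4\alpha+d$, the left side of (S7) is at most $4C_1\epsilon^22^{-j(4\alpha+d)}$. Thus (S7) holds for a small constant $\epsilon$. Whichever level $i$ is chosen,

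$$\|g\|_{q_*}^{q_*}=n_i\,a_i^{q_*}2^{-id}\|\psi\|_{q_*}^{q_*}\ge c\,|\mathcal I|^{1/2}2^{-j\alpha q_*}.$$

Therefore $\|g\|_{q_*}^2\ge cT^{-\beta}(\log T)^{1/q_*}$. Lemma D.3 proves the claim. ∎

### D.3 One Prior for All Horizons

*Proof of Theorem 5.5(ii).* Fix a large $j_0$. For each $j\ge j_0$, choose two slabs $W_j'$ and $W_j$. Each slab is the product of an open interval of length $j^{-2}$ with $(0,1)^{d-1}$, and all slabs are disjoint.

On $W_j'$, place a decoy block with all level-$j$ cubes of that slab. On $W_j$, place a hidden block with the single level $i_j:=\lceil\vartheta j+\sqrt j\rceil$ and one chosen cube. The two blocks have at least $j^{-2}2^{jd-1}$ and $j^{-2}2^{i_jd-1}$ available cubes, respectively. The left side of (S7) is therefore at most

$$4C_1j^42^{-\sqrt j(4\alpha+3d)}\,2^{-j(4\alpha+d)}.$$

Hence (S7) holds for all large $j$.

Set $T_j:=\lfloor j^{-4}2^{j(2\alpha+d)}\rfloor$. With $T=T_j$, the event of Lemma D.1 fails with probability $O(j^{-2})$. By the Borel–Cantelli lemma and Lemma D.3, almost surely, for all large $j$, the slab $W_j$ is unobserved up to $T_j$ and

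$$\|e_t\|_\infty^2\ge a_{i_j}^2=T_j^{-\beta\vartheta+o(1)}\qquad\text{for all }t\le T_j .$$

Since $\log T_{j-1}/\log T_j\to1$, we obtain $\liminf_t\log\|e_t\|_\infty^2/\log t\ge-\beta\vartheta$. Theorem 5.3 gives the matching upper limit for both $\|e_t\|_\infty^2$ and $S_t$.

It remains to find arbitrarily large times at which $S_t$ is large. Fix a sample point at which the preceding conclusions hold and $|y_t|=O(\sqrt{\log t})$. Such points have probability one, because $f$ is bounded and the noise is Gaussian.

Take $j$ large and put $a:=a_{i_j}$. Let $z$ be a peak of the true bump in $W_j$, so that $f(z)=\pm a$. Let $p_t:=\Pi_t\{g:g(z)=f(z)\}$. Under $\Pi_t$, the value $g(z)$ lies in $\{-a,0,a\}$. Hence

$$|e_t(z)|\ge a(1-p_t),\qquad s_t^2(z)\ge a^2p_t(1-p_t).\tag{S8}$$

We have $p_{T_j}<1/4$, because $W_j$ is still unobserved. Let $\tau$ be the first time after $T_j$ with $p_\tau\ge1/4$. For a large constant integer $K$, the almost-sure upper bound gives $\|e_t\|_\infty<3a/4$ at $t=2^{Kj}$. By (S8), $\tau\le2^{Kj}$. Hence $|y_\tau|=O(\sqrt j)$.

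At observation $\tau$, the likelihood ratio between any two values of the hidden block is at most $\exp\{(2a|y_\tau|+a^2)/\xi^2\}$. This is at most $2$ for large $j$. Thus $1/4\le p_\tau\le2p_{\tau-1}<1/2$. By (S8) and $\tau>T_j$,

$$S_\tau\ge3a^2/16\ge\tau^{-\beta\vartheta-o(1)}.$$

Letting $j\to\infty$ completes the proof. ∎

## E Proofs of the Remaining Statements

*Proof of Corollary 5.4.* Let $h$ be one output coordinate of a module, and let $D$ be a partial derivative of any order, including zero. The process $Dh$ is a continuous stationary GP. The supremum of $|Dh|$ over a unit cube has all moments, and its law does not depend on the position of the cube. Summation over the integer cubes shows that

$$Y_{h,D}:=\sup_u\frac{|Dh(u)|}{1+|u|}$$

has moments of all sufficiently large orders, and hence of all orders.

Fix an integer $\alpha$. Apply the chain rule inductively along each protocol graph. It bounds every node output, and its derivatives up to order $\alpha$, by a polynomial in finitely many variables $Y_{h,D}$. By Hölder's inequality, this polynomial is square-integrable even when modules are shared. Thus Assumption 5.2(b) holds for every integer $\alpha$. Since $\beta\vartheta\to1$ as $\alpha\to\infty$, Theorem 5.3 proves the claim. ∎

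*Proof of Proposition 5.6.* For (i), let $n:=\lfloor t/2\rfloor$. Take the piecewise polynomial projection of Lemma C.1 with rank $N\asymp(n/\log n)^{d/(2\alpha+d)}$ and $N\ge2$. Choose an orthonormal basis $\phi_1,\ldots,\phi_N$ with each function supported on one cube. Then $\sup_x\sum_i|\phi_i(x)|\le C\sqrt N$.

Let $\hat c_i:=n^{-1}\sum_{m\le n}y_{2m}\phi_i(x_{2m})$. Given $f$, the summands are independent and have mean $\langle f,\phi_i\rangle$. Their $k$th absolute moments are at most $k!\,C^kN^{(k-2)/2}$ for $k\ge2$. Bernstein's inequality and a union bound give

$$\mathbb E\max_i|\hat c_i-\langle f,\phi_i\rangle|^2\le C\Bigl(\frac{\log N}n+\frac{N\log^2N}{n^2}\Bigr)\le\frac{C\log n}n .$$

Hence $\hat f:=\sum_i\hat c_i\phi_i$ satisfies

$$\mathbb E\|f-\hat f\|_\infty^2\le C\Bigl(N^{-2\alpha/d}+\frac{N\log n}n\Bigr)\le C\Bigl(\frac{\log t}t\Bigr)^\beta.$$

Lemma A.1 transfers this bound to $\mu_t$.

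For (ii), use the decoy block of Appendix D.2. Add a hidden block with one level $i=\lceil\beta j\rceil+2$ and $n_i=1$. While $W$ is unobserved, the variance on $W$ is at most

$$\pi_ia_i^2=2a_0^22^{-i(2\alpha+d)}<a_j^2/2.$$

On the event of Lemma D.1, MaxVar therefore avoids $W$ up to time $T$. Thus $\mathbb E\|e_T\|_\infty^2\ge a_i^2/2\ge cT^{-\beta^2}$. ∎

*Proof of Remark 5.7.* By Theorem 5.3, some $m<t$ satisfies $\mathbb ES_m\le Ct^{-\beta}$. Let $\alpha':=\min\{\alpha,1\}$. Under Assumption 5.2, the space $\mathcal X$ has a net of radius $t^{-1/\alpha'}$ whose size is polynomial in $t$. The Gaussian maximal inequality bounds the conditional expectation of the maximum of $e_m^2$ on this net by $CS_m\log t$. Every value of $e_m$ differs from a value on the net by at most $C(\Lambda+\mathbb E_m\Lambda)/t$. Hence $\mathbb E\|e_m\|_\infty^2\le Ct^{-\beta}\log t$. Lemma A.1 gives the bound at time $t$. ∎
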